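\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RL}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator*{\Avg}{Avg}

\begin{document}

\title[The fractional Brunn-Minkowski inequality]{The fractional Brunn-Minkowski inequality holds up to a universal constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bobkov, Madiman and Wang conjectured that the $n$-th root of volume is fractionally superadditive under Minkowski addition of Borel sets in $\RL^n$. This is known to be true for convex sets and on the line, and false in dimension 7 and higher. It is shown that the inequality holds for all nonempty Borel sets up to a constant factor that does not depend on the dimension, the number of sets, or the hypergraph. The proof is entropic. The best such constant is shown to be $(e\log 2)/2$ for copies of a single compact set, and to be strictly smaller in general. Consequences for the law of large numbers for non-convex random sets are described.
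\end{abstract}

\maketitle

\section{Introduction}

Write $|K|$ for the Lebesgue measure of $K\subset\RL^n$, and $[M]=\{1,\ldots,M\}$. Given nonempty Borel sets $K_1,\ldots,K_M\subset\RL^n$ and $s\subset[M]$, put
\[
K_s=\sum_{i\in s}K_i,\qquad v(s)=|K_s|^{1/n},
\]
with $v(\emptyset)=0$. The Brunn-Minkowski inequality says that $v$ is superadditive on disjoint sets of indices. Its counterpart in information theory, the entropy power inequality, extends to overlapping sets of indices. This was discovered by Artstein, Ball, Barthe and Naor \cite{ABBN}, and developed by Madiman and Barron \cite{MB} and Madiman and Ghassemi \cite{MG}.

To describe overlaps, call a family of weights $\beta_s\geq0$, indexed by the nonempty subsets of $[M]$, a \emph{fractional packing} if $\sum_{s\ni i}\beta_s\leq1$ for every $i$. It is a \emph{fractional partition} if all these sums equal 1. Bobkov, Madiman and Wang \cite[Conjecture 3.1]{BMW} proposed that
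\begin{equation}\label{eq:conj}
|K_1+\cdots+K_M|^{1/n}\geq\sum_s\beta_s|K_s|^{1/n}
\end{equation}
for every fractional partition. They showed that this would follow from a fractional form of the reverse Young inequality. They also proved it for convex sets, and deduced a monotone law of large numbers for random convex sets.

Fradelizi, Madiman, Marsiglietti and Zvavitch \cite{FMMZ16} found that \eqref{eq:conj} fails for $n\geq12$, even when all the sets are equal. Fradelizi, L\'angi and Zvavitch \cite{FLZ} gave a counterexample with distinct sets for $n\geq7$. In the positive direction, Barthe and Madiman \cite{BM} proved \eqref{eq:conj} for compact subsets of the line, and showed that for compact sets in any dimension
\begin{equation}\label{eq:BaM}
|K_1+\cdots+K_M|\geq\sum_s\beta_s|K_s| .
\end{equation}
We refer to \cite{FMMZ18,FMMSZ} for related work.

Inequality \eqref{eq:BaM} gives up the exponent $1/n$, which is the source of the strength of the Brunn-Minkowski inequality in high dimension. It yields \eqref{eq:conj} only up to the factor $(\sum_s\beta_s)^{1-1/n}$. These results thus leave open whether \eqref{eq:conj} can fail by an arbitrarily large factor. Our main result is that it cannot.

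\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $n$ and $M$, all nonempty Borel sets $K_1,\ldots,K_M\subset\RL^n$, and every fractional packing $\beta$,
\begin{equation}\label{eq:main}
|K_1+\cdots+K_M|^{1/n}\geq c\sum_s\beta_s\bigg|\sum_{i\in s}K_i\bigg|^{1/n}.
\end{equation}
\end{thm}

The proof gives $c=10^{-13}$, a value that we have not tried to optimize.

For an illustration, index the sets by the points of a projective plane of order $q$, and suppose that the sum along every line has volume at least 1. Any two lines meet, so the Brunn-Minkowski inequality gives only $|K_{[M]}|\geq1$. Inequality \eqref{eq:BaM} gives a lower bound between $q$ and $q+1$. Theorem~\ref{thm:main} gives $(cq)^n$, and cubes of side $1/(q+1)$ show that one cannot have more than $(q+1)^n$.

By linear programming duality, the theorem can be restated as the existence of an additive notion of size that controls all partial sums at once.

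\begin{cor}\label{cor:radii}
For nonempty compact sets $K_1,\ldots,K_M\subset\RL^n$, there are numbers $\rho_i\geq0$ such that
\[
|K_s|^{1/n}\leq\sum_{i\in s}\rho_i\quad\text{for all }s\subset[M],
\qquad\text{and}\qquad
c\sum_{i\in[M]}\rho_i\leq|K_{[M]}|^{1/n}.
\]
In particular, if $S$ is any random subset of $[M]$ containing each index with probability at most $p$, then $\E|K_S|^{1/n}\leq (p/c)\,|K_{[M]}|^{1/n}$.
\end{cor}

The paper is organized as follows. In Section~\ref{sec:gain}, we study the largest increase in entropy that can be produced by adding to a random vector a dependent vector with values in a given set. Section~\ref{sec:reg} contains the main new tool, a form of the Brunn-Minkowski inequality that survives a regularization of the partial sums. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, by adding the sets one at a time in random order.

Section~\ref{sec:random} treats random sets, and shows that for copies of one compact set the best constant in \eqref{eq:main} is $(e\log2)/2=0.942\ldots$. In Section~\ref{sec:sharp}, we show that the best constant for distinct sets is less than $0.84$.

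\section{Entropy gains}
\label{sec:gain}

Throughout, \emph{all entropies and mutual informations are divided by $n$}. Thus $h(X)=-\frac1n\int f\log f$ for a bounded random vector $X$ in $\RL^n$ with density $f$, and $h(X)=-\infty$ if there is no density. Let $\calD$ be the class of bounded random vectors with finite entropy.

We use the following standard facts. If $X$ takes values in a compact set $K$, then $e^{h(X)}\leq|K|^{1/n}$, with equality for the uniform distribution. For laws on a fixed compact set, $h$ is upper semicontinuous under weak convergence. For $X\in\calD$ and any $V$, one has $I(X;V)=h(X)-h(X|V)$. Adding an independent vector does not decrease entropy.

\begin{definition}
The \emph{gain} of a nonempty compact set $K$ over $Y\in\calD$ is
\[
g(K|Y)=\max_\xi\ h(Y+\xi)-h(Y),
\]
where $\xi$ takes values in $K$ and may depend on $Y$ in any way. We call $\xi$ \emph{optimal} if it attains the maximum.
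\end{definition}

The maximum exists by weak compactness and upper semicontinuity. The gain is finite and nonnegative, and depends on $Y$ only through its law. Its discrete version appears in the work of Lau and Nair \cite{LN} and of Nair, Namayandeh and Zhu \cite{NNZ}.

The first lemma adapts the usual proof that the entropy of independent sums is submodular \cite{KV,Mad}.

\begin{lem}\label{lem:mono}
If $Y\in\calD$, and $Z$ is bounded and independent of $Y$, then $g(K|Y+Z)\leq g(K|Y)$.
\end{lem}

\begin{proof}
Let $S=Y+Z$. Take $\xi$ optimal for $g(K|S)$, and conditionally independent of $Z$ given $S$. By data processing, $I(Z;S+\xi)\leq I(Z;S)=h(S)-h(Y)$. Hence
\[
h(S+\xi)=I(Z;S+\xi)+h(Y+\xi|Z)\leq h(S)-h(Y)+h(Y+\xi)\leq h(S)+g(K|Y).\qedhere
\]
\end{proof}

Next we need Pl\"unnecke's inequality for different summands, in the form given by Gyarmati, Matolcsi and Ruzsa \cite[Theorem 1.3]{GMR}. It states that if $T,F_1,\ldots,F_k$ are finite nonempty subsets of an abelian group and $1\leq l\leq k$, then some nonempty $T'\subset T$ satisfies
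\begin{equation}\label{eq:GMR}
\frac{\#(T'+F_{[k]})}{\#T'}\leq\Lambda:=\prod_{L\subset[k],\ \#L=l}\bigg(\frac{\#(T+F_L)}{\#T}\bigg)^{1/\binom{k-1}{l-1}}.
\end{equation}
We transfer this to gains by the method of types, following Ruzsa \cite{Ruz}. The discrete case of the next lemma with $l=1$ is proved in \cite{NNZ}.

\begin{lem}\label{lem:plu}
For $Y\in\calD$, nonempty compact sets $K_1,\ldots,K_k$, and $1\leq l\leq k$,
\begin{equation}\label{eq:plu}
g(K_{[k]}|Y)\leq\frac kl\,\Avg_{\#L=l}\ g(K_L|Y).
\end{equation}
In particular, $g(K_1+\cdots+K_k|Y)\leq\sum_i g(K_i|Y)$.
\end{lem}

\begin{proof}
Let $V$ take finitely many values in $\ZZ^n$, and let $H$ denote discrete entropy. For finite nonempty $E\subset\ZZ^n$, put $\bar g(E|V)=\max H(V+\zeta)-H(V)$, the maximum being over $E$-valued $\zeta$. We first prove \eqref{eq:plu} for $\bar g$ and finite sets $E_1,\ldots,E_k$. For $V$ with values in a fixed finite set, $\bar g(E|V)$ is continuous in the law of $V$, so we may assume that this law is rational.

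Let $m$ tend to infinity through multiples of the common denominator, and let $T\subset(\ZZ^n)^m$ be the set of sequences whose empirical distribution is the law of $V$. Let $E^m$ denote the Cartesian power. The set $T+E^m$ is the union of the type classes of $V+\zeta$ over the polynomially many joint types of $(V,\zeta)$. Therefore
\begin{equation}\label{eq:types}
\log\frac{\#(T+E^m)}{\#T}=mn\,\bar g(E|V)+o(m).
\end{equation}
Apply \eqref{eq:GMR} with $F_i=E_i^m$. Permutations of the $m$ positions act transitively on $T$ and preserve each $F_i$. Choosing permutations at random shows that $T$ is covered by at most $(1+\log\#T)\,\#T/\#T'$ images of $T'$. Hence $\#(T+F_{[k]})\leq(1+\log\#T)\,\Lambda\,\#T$, and \eqref{eq:types} gives the discrete inequality.

Now let $\eta>0$, $V=\lfloor Y/\eta\rfloor$ and $E_i=\lfloor K_i/\eta\rfloor+\{0,1\}^n$, with integer parts taken coordinatewise. If $\xi\in K_{[k]}$, then $\lfloor(Y+\xi)/\eta\rfloor-V\in E_{[k]}$. Also, $h(X)\leq H(\lfloor X/\eta\rfloor)+\log\eta$ for every bounded $X$. Using this for $X=Y+\xi$ and for $X=Y$, together with the discrete inequality, we get
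\[
h(Y+\xi)\leq\frac kl\Avg_{\#L=l}\big[H(V)+\bar g(E_L|V)+\log\eta\big]-\Big(\frac kl-1\Big)h(Y).
\]
The bracket equals $h(\eta(V+\zeta+\Theta))$, where $\zeta$ attains $\bar g(E_L|V)$ and $\Theta$ is independent and uniform on $[0,1)^n$. This vector has the form $Y+\xi_\eta$, with $\xi_\eta$ within distance $O(\eta)$ of $K_L$. By weak compactness and upper semicontinuity, the upper limit of the bracket as $\eta\to0$ is at most $h(Y)+g(K_L|Y)$. This proves \eqref{eq:plu}.
\end{proof}

\begin{lem}\label{lem:greedy}
If $\xi$ is optimal for $g(K|Y)$, then $g(K'|Y+\xi)\leq g(K'|Y)$ for every nonempty compact $K'$.
\end{lem}

\begin{proof}
For any $K'$-valued $\xi'$, Lemma~\ref{lem:plu} gives
\[
h(Y+\xi+\xi')\leq h(Y)+g(K|Y)+g(K'|Y)=h(Y+\xi)+g(K'|Y).\qedhere
\]
\end{proof}

The geometry of $\RL^n$ enters through a result of Aras and Courtade \cite[Corollary 3]{AC}, which interpolates between the entropy power and Brunn-Minkowski inequalities.

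\begin{thm}[\cite{AC}]\label{thm:AC}
For $X,Z\in\calD$ and $\zeta\in[0,\infty]$, there is a coupling of $X$ and $Z$ with $I(X;Z)\leq\zeta$ and
\[
e^{2h(X+Z)}\geq e^{2h(X)}+e^{2h(Z)}+2\sqrt{1-e^{-2\zeta}}\;e^{h(X)+h(Z)}.
\]
\end{thm}

With $\zeta=\infty$ and $X$ uniform on $K$, this gives
\begin{equation}\label{eq:gainBM}
g(K|Z)\geq\log\big(1+|K|^{1/n}e^{-h(Z)}\big).
\end{equation}
With $\zeta=1$, it gives a coupling such that
\begin{equation}\label{eq:coupling}
I(X;Z)\leq1\quad\text{and}\quad h(X+Z)-h(Z)\geq\log\big(1+\tfrac12e^{h(X)-h(Z)}\big).
\end{equation}

\section{Regularization of partial sums}
\label{sec:reg}

Fix nonempty compact sets $K_1,\ldots,K_M$, and write
\[
g_i(Y)=g(K_i|Y),\qquad G(Y)=\sum_{i\in[M]}g_i(Y).
\]
When $v(s)>0$, let $X_s$ be uniform on $K_s$. By Lemma~\ref{lem:plu}, every fractional packing satisfies
\begin{equation}\label{eq:Gpack}
G(Y)\geq\sum_s\beta_s\,g(K_s|Y).
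\end{equation}

Together with \eqref{eq:gainBM}, this suggests a proof of Theorem~\ref{thm:main}: start from some $X_s$ and keep adding sets of large gain. The difficulty is that each $K_i$ may be used only once, and the sets already used may account for nearly all of $G(Y)$. Their gains can be reduced by adding an independent smoothing vector. However, this may raise the entropy by an unbounded amount, and then \eqref{eq:gainBM} is too weak. The next proposition provides a smoothing for which the lower bound on gains improves in step with the entropy.

\begin{definition}
An \emph{ensemble} $\bY$ is a random choice of one among finitely many laws of vectors in $\calD$. The quantities $\E h(\bY)$, $\E g_i(\bY)$ and $\E G(\bY)$ are averages over this choice; the mixture of the laws is never formed. The ensemble $\bY\oplus\bZ$ is obtained by choosing laws from $\bY$ and $\bZ$ independently and convolving them.
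\end{definition}

\begin{prop}\label{prop:reg}
Let $\pi$ be a probability distribution on sets $s\subset[M]$ with $v(s)>0$, such that $\pi\{s:i\in s\}\leq\alpha\leq\frac12$ for all $i$. Let $a_i\geq0$ satisfy $g_i(X_s)\leq a_i$ whenever $\pi(s)>0$ and $i\notin s$. Then for every $\eta\in(0,\alpha^2]$ there is an ensemble $\bZ_*$ with the following properties.
\begin{enumerate}
\item $\E g_i(\bZ_*)\leq2a_i+\eta$ for every $i\in[M]$.
\item With $\ell=\E h(\bZ_*)$, every $Z\in\calD$ satisfies
\[
\sum_s\pi(s)\,g(K_s|Z)\geq\tfrac18\log\big(1+\tfrac14e^{\ell-h(Z)}\big)-\alpha^2 .
\]
\end{enumerate}
\end{prop}

We minimize an entropy functional and test the minimizer against sums and conditional laws. This device is borrowed from Gowers, Green, Manners and Tao \cite{GGMT}; compare also Petridis \cite{Pet}.

\begin{proof}
Let $\omega=(s,s')$ have law $\pi\otimes\pi$, and let $W_\omega$ be the sum of independent copies of $X_s$ and $X_{s'}$. Put $\delta=2\alpha^2\leq\frac12$. For $B\in\calD$, define
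\[
F(B)=\E_\omega h(W_\omega+B)-\delta h(B),
\]
where $B$ is independent of $W_\omega$. Since $h(W_\omega+B)\geq(1-\delta)h(W_\omega)+\delta h(B)$, the functional $F$ is bounded below. Fix $B$ with $F(B)\leq\inf F+\eta$, and let $\bZ_*$ be the ensemble of the laws of $W_\omega+B$.

To prove (1), let $\xi$ be optimal for $g_i(B)$. Then
\[
F(B)-\eta\leq F(B+\xi)\leq F(B)+\E g_i(\bZ_*)-\delta g_i(B).
\]
By Lemma~\ref{lem:mono}, $g_i(W_\omega+B)$ is always at most $g_i(B)$, and it is at most $a_i$ unless $i\in s\cap s'$. Thus
\[
\E g_i(\bZ_*)\leq a_i+\alpha^2g_i(B)\leq a_i+\tfrac12\big(\E g_i(\bZ_*)+\eta\big),
\]
which is (1).

To prove (2), fix $Z\in\calD$ and put $\Gamma=\sum_s\pi(s)g(K_s|Z)$. For the moment fix $\omega=(s,s')$ as well, and write $W=W_\omega$. Couple $Z$ with $W-B$ as in \eqref{eq:coupling}, making $Z$ conditionally independent of $(W,B)$ given $W-B$. Then $I(Z;W,B)\leq1$. Set
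\[
O=Z+W-B,\qquad \Delta_\omega=h(O)-h(Z).
\]
We have
\begin{equation}\label{eq:Iup}
I(B;O)\leq I(W,B;O)=h(O)-h(Z|W,B)\leq\Delta_\omega+1 .
\end{equation}

In particular $I(B;O)$ is finite, so almost every conditional law of $B$ given $O$ has finite entropy. Each such law is a competitor in the minimization of $F$. Let $\omega'$ have law $\pi\otimes\pi$, and let $W'$ be a copy of $W_{\omega'}$ independent of $(Z,W,B)$. Averaging over the competitors gives
\[
\E_{\omega'}h(W'+B|O)-\delta h(B|O)\geq F(B)-\eta,
\]
that is,
\begin{equation}\label{eq:sdpi}
\E_{\omega'}I(W'+B;O)\leq\delta I(B;O)+\eta .
\end{equation}
On the other hand, $B$ cancels in the sum of $O$ and $W'+B$, so
\[
I(W'+B;O)=h(O)-h(O|W'+B)\geq h(O)-h(Z+W+W').
\]
The vector $W+W'$ lies in the sum of the four partial sums indexed by $\omega$ and $\omega'$. Lemma~\ref{lem:plu} therefore gives
\begin{equation}\label{eq:Ilow}
\E_{\omega'}I(W'+B;O)\geq\Delta_\omega-g(K_s|Z)-g(K_{s'}|Z)-2\Gamma .
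\end{equation}
Combining \eqref{eq:Iup}--\eqref{eq:Ilow} and averaging over $\omega$, we find that
\begin{equation}\label{eq:Delta}
(1-\delta)\,\E\Delta_\omega\leq4\Gamma+\delta+\eta\leq4\Gamma+3\alpha^2 .
\end{equation}

Finally, the inequality $F(-B)\geq F(B)-\eta$ says that $\E_\omega h(W_\omega-B)\geq\ell-\eta$. By \eqref{eq:coupling} and the convexity of $x\mapsto\log(1+e^x)$,
\[
\E\Delta_\omega\geq\log\big(1+\tfrac12e^{\ell-\eta-h(Z)}\big)\geq\log\big(1+\tfrac14e^{\ell-h(Z)}\big).
\]
Inserting this in \eqref{eq:Delta} proves (2).
\end{proof}

\section{The fractional Brunn-Minkowski inequality}
\label{sec:proof}

We now prove Theorem~\ref{thm:main}. It is enough to treat compact sets. Indeed, for Borel sets each $K_s$ is analytic, and by the Jankov--von Neumann theorem a representation $x=\sum_{i\in s}x_i$ with $x_i\in K_i$ can be chosen as a Lebesgue measurable function of $x\in K_s$. By Lusin's theorem, this function is continuous on compact subsets of $K_s$ whose measures approach $|K_s|$. Taking the union over $s$ of the resulting compact images in each $K_i$, we approximate all the volumes $|K_s|$ from below at once.

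So let the $K_i$ be compact. Each $K_s$ has a translate inside $K_{[M]}$, so there is nothing to prove if $v([M])=0$. After a dilation we may assume that $v([M])=1$, and hence $v(s)\leq1$ for all $s$.

\subsection{Duality and the choice of scales}

Let $\beta$ maximize $\sum_s\beta_sv(s)$ over all fractional packings, and let $P$ be the maximum. We shall show that $P\leq10^{13}$, and so we may assume that $P\geq10^{10}$. Linear programming duality and complementary slackness give numbers $\rho_i\geq0$ such that
\begin{equation}\label{eq:dual}
\sum_{i\in[M]}\rho_i=P,\qquad v(s)\leq\sum_{i\in s}\rho_i\ \text{ for all $s$, with equality if }\beta_s>0 .
\end{equation}
The bound on $P$ will therefore prove Corollary~\ref{cor:radii} as well.

For integers $j\geq0$, define
\[
\calG_j=\{s:\beta_s>0,\ 2^{-j-1}<v(s)\leq2^{-j}\},\qquad N_j=\sum_{s\in\calG_j}\beta_s,\qquad P_j=2^{-j}N_j .
\]
Only finitely many $P_j$ are nonzero, and $\sum_jP_j\geq P$. We first discard scales that contribute little.

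\begin{lem}\label{lem:scales}
There is a finite nonempty set $J$ of nonnegative integers such that, for all $j\in J$ and all integers $0\leq k\leq j$,
\[
P_j\geq\frac P{20}\,2^{-j/4}\qquad\text{and}\qquad\sum_{j'\in J,\ j'\geq k}P_{j'}\geq\frac P{20}\,2^{-k/2}.
\]
\end{lem}

\begin{proof}
Let $J_0$ be the set of all $j$ satisfying the first inequality. Since $\sum_j2^{-j/4}<10$, we have $\sum_{j\in J_0}P_j\geq P/2$. The function
\[
\varphi(q)=\sum_{j\in J_0,\ j<q}P_j+\frac P4\,2^{-q/2},\qquad q=0,1,2,\ldots,
\]
is eventually decreasing and larger than $P/2$. Let $q$ maximize it, and put $J=J_0\cap[0,q)$. This set is nonempty because $\varphi(q)>P/2$. For $k<q$, the inequality $\varphi(q)\geq\varphi(k)$ gives
\[
\sum_{j'\in J,\ j'\geq k}P_{j'}\geq\frac P4\big(1-2^{-1/2}\big)2^{-k/2}\geq\frac P{20}\,2^{-k/2}.\qedhere
\]
\end{proof}

For $j\in J$, let $\pi_j(s)=\beta_s/N_j$ on $\calG_j$. Under $\pi_j$, each index belongs to $s$ with probability at most
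\begin{equation}\label{eq:alpha}
\alpha_j:=\frac1{N_j}\leq\frac{20}P\,2^{-3j/4}.
\end{equation}
For $s\in\calG_j$ and $i\notin s$, it follows from \eqref{eq:dual} that
\begin{equation}\label{eq:unused}
g_i(X_s)\leq\log\frac{v(s\cup\{i\})}{v(s)}\leq\log\Big(1+\frac{\rho_i}{v(s)}\Big)\leq2^{j+1}\rho_i .
\end{equation}
Apply Proposition~\ref{prop:reg} to $\pi_j$, with $a_i=2^{j+1}\rho_i$ and $\eta=\min(\alpha_j^2,1/M)$. Let $\ell_j$ be the mean entropy of the resulting ensemble, and put
\[
\lambda=\min_{j\in J}\,(\ell_j+j\log2).
\]
Combine \eqref{eq:Gpack} with part (2) of the proposition, noting that $\sum_{j\in J}N_j\alpha_j^2\leq1$ by \eqref{eq:alpha}. The resulting lower bound on $G(Z)$ is convex in $h(Z)$. Hence every ensemble $\bZ$ satisfies
\begin{equation}\label{eq:lower}
\E G(\bZ)\geq\frac18\sum_{j\in J}N_j\log\big(1+2^{-j-2}e^{\lambda-\E h(\bZ)}\big)-1 .
\end{equation}

Let $j_*\in J$ attain the minimum defining $\lambda$. Write $\alpha=\alpha_{j_*}$, and let $\bZ_0$ be the ensemble obtained for $j_*$. By part (1) of the proposition,
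\begin{equation}\label{eq:Z0}
\E g_i(\bZ_0)\leq2^{j_*+2}\rho_i+\frac1M,\qquad \E G(\bZ_0)\leq2^{j_*+3}P .
\end{equation}
Put $t_0=1/200$. From \eqref{eq:alpha} and $P\geq10^{10}$, we get
\begin{equation}\label{eq:small}
2^{j_*+3}P\leq(2\alpha)^{-4/3}\qquad\text{and}\qquad(\alpha/t_0)^2<2^{-j_*-1}.
\end{equation}

\subsection{A random growth process}

We define a Markov chain for times $t\geq\alpha$. Its state consists of a set $U_t\subset[M]$ of used indices, and the law $\bY_t$ of a vector in $\calD$ with values in $K_{U_t}$. At time $\alpha$, choose $s$ according to $\pi_{j_*}$, and start from $s$ and the law of $X_s$. In the state $(U,Y)$, each index $i\notin U$ is added at rate 1. The chain then moves to $(U\cup\{i\},Y+\xi)$, where $\xi$ is a fixed optimal vector for $g_i(Y)$.

There are finitely many states, so each $\bY_t$ is an ensemble. For every $i$,
\begin{equation}\label{eq:used}
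\Pr(i\in U_t)\leq\alpha+(t-\alpha)=t .
\end{equation}
Define
\[
y(t)=\E h(\bY_t),\qquad R(t)=\E\sum_{i\notin U_t}g_i(\bY_t).
\]
The function $y$ is smooth, and $y'=R\geq0$ by the forward equation. Since $v(U_t)\leq1$,
\begin{equation}\label{eq:yrange}
-(j_*+1)\log2<y(\alpha)\leq y(t)\leq0 .
\end{equation}
By Lemma~\ref{lem:greedy}, every $g_i(\bY_t)$ is nonincreasing along each trajectory. Thus $R$ is nonincreasing. By \eqref{eq:unused} and \eqref{eq:small},
\begin{equation}\label{eq:Rstart}
R(\alpha)\leq2^{j_*+1}P\leq(2\alpha)^{-4/3}.
\end{equation}

\begin{lem}\label{lem:rules}
For every ensemble $\bZ$ and all $\alpha\leq u\leq t$,
\begin{align}
\E G(\bY_t\oplus\bZ)&\leq R(u)+u\,\E G(\bZ),\label{eq:A}\\
\E h(\bY_u\oplus\bZ)&\leq\E h(\bZ)+u\,\E G(\bZ).\label{eq:B}
\end{align}
Moreover,
\begin{equation}\label{eq:C}
\E h(\bY_t\oplus\bZ_0)\leq\lambda+y(t)+6 .
\end{equation}
\end{lem}

\begin{proof}
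By Lemmas~\ref{lem:mono} and \ref{lem:greedy}, $g_i(\bY_t\oplus\bZ)$ is bounded both by $g_i(\bY_u)$, on the same trajectory, and by $g_i(\bZ)$. Use the first bound when $i\notin U_u$ and the second otherwise. Since $\bZ$ is chosen independently of the trajectory, \eqref{eq:used} gives \eqref{eq:A}.

By Lemma~\ref{lem:plu},
\begin{equation}\label{eq:add}
h(\bY_u\oplus\bZ)\leq h(\bZ)+\sum_{i\in U_u}g_i(\bZ),
\end{equation}
and averaging gives \eqref{eq:B}.

For $s\in\calG_{j_*}$ we have $\sum_{i\in s}\rho_i=v(s)\leq2^{-j_*}$. So \eqref{eq:add} and \eqref{eq:Z0} give $\E h(\bY_\alpha\oplus\bZ_0)\leq\ell_{j_*}+5$. At a jump from $Y$ to $Y+\xi$, any independent $Z\in\calD$ satisfies
\[
h(Y+\xi+Z)-h(Y+Z)\leq g_i(Y+Z)\leq g_i(Y)=h(Y+\xi)-h(Y).
\]
Summing over jumps and averaging, we obtain
\[
\E h(\bY_t\oplus\bZ_0)\leq\ell_{j_*}+5+y(t)-y(\alpha).
\]
Now \eqref{eq:C} follows from \eqref{eq:yrange} and the identity $\lambda=\ell_{j_*}+j_*\log2$.
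\end{proof}

When $t$ is much larger than $\alpha$, the ensemble $\bZ_0$ alone does not control the gains of the used sets well enough. We therefore add independent copies of the process, stopped at a geometric sequence of earlier times. The total cost in entropy turns out to be bounded.

\begin{lem}\label{lem:copies}
Let $\alpha\leq t\leq t_0$, and suppose that $R(u)\leq u^{-4/3}$ for all $u\in[\alpha,t]$. Then there is an ensemble $\bZ$ such that
\[
\E G(\bZ)\leq R(t)+\frac6t\qquad\text{and}\qquad\E h(\bZ)\leq\lambda+y(t)+14 .
\]
\end{lem}

\begin{proof}
Let $u_k=2^k\alpha$, and let $m\geq0$ be the least integer with $u_{m+1}>t^{3/2}$. For $1\leq k\leq m$, put $\bZ_k=\bY_{u_k}\oplus\bZ_{k-1}$. Write $G_k=\E G(\bZ_k)$. We claim that
\begin{equation}\label{eq:Gk}
G_k\leq2u_k^{-4/3}\leq6u_{k+1}^{-4/3},\qquad0\leq k\leq m .
\end{equation}
For $k=0$, this follows from \eqref{eq:Z0} and \eqref{eq:small}. For $1\leq k\leq m$ we have $u_k\leq t^{3/2}\leq t\leq t_0$, so \eqref{eq:A} and induction give
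\[
G_k\leq R(u_k)+u_kG_{k-1}\leq(1+6u_k)\,u_k^{-4/3}\leq2u_k^{-4/3}.
\]

Take $\bZ=\bY_t\oplus\bZ_m$. By \eqref{eq:Gk}, $G_m\leq6t^{-2}$, and \eqref{eq:A} with $u=t$ gives the first assertion.

For $1\leq k\leq m$, apply \eqref{eq:B} with $u=u_k$, and then \eqref{eq:A} with $u=u_k^{2/3}\in[\alpha,t]$. This yields
\begin{align*}
\E h(\bY_t\oplus\bZ_k)-\E h(\bY_t\oplus\bZ_{k-1})
&\leq u_k\,\E G(\bY_t\oplus\bZ_{k-1})\\
&\leq u_k\big(R(u_k^{2/3})+u_k^{2/3}G_{k-1}\big)\leq u_k^{1/9}+6u_k^{1/3}.
\end{align*}
The sum of these bounds over $1\leq k\leq m$ is at most
\[
\frac{t_0^{1/6}}{1-2^{-1/9}}+\frac{6\,t_0^{1/2}}{1-2^{-1/3}}<8 .
\]
Together with \eqref{eq:C}, this gives the second assertion.
\end{proof}

\subsection{Completion of the proof}

By \eqref{eq:small} and \eqref{eq:yrange}, the function $y(u)-2\log(u/t_0)$ is positive at $u=\alpha$ and nonpositive at $u=t_0$. Let $t\in(\alpha,t_0]$ be its first zero. Then
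\begin{equation}\label{eq:touch}
e^{-y(t)/2}=\frac{t_0}t\qquad\text{and}\qquad R(t)\leq\frac2t .
\end{equation}

Let us check the hypothesis of Lemma~\ref{lem:copies}. For $\alpha\leq u\leq2\alpha$, it follows from \eqref{eq:Rstart} and the monotonicity of $R$. For $2\alpha\leq u\leq t$, we use monotonicity again, together with $y(u)\leq0$ and $\log x\leq(3/e)x^{1/3}$, to get
\[
R(u)\leq\frac2u\big(y(u)-y(u/2)\big)\leq\frac4u\log\frac{2t_0}u\leq\frac{12}e(2t_0)^{1/3}u^{-4/3}\leq u^{-4/3}.
\]

We may thus insert the ensemble of Lemma~\ref{lem:copies} into \eqref{eq:lower}. By \eqref{eq:touch}, this gives
\[
\frac9t\geq R(t)+\frac6t+1\geq\frac18\sum_{j\in J}N_j\log\big(1+2^{-j-2}e^{-14-y(t)}\big).
\]
By \eqref{eq:yrange}, there is an integer $k\in[0,j_*]$ with $2^{-k-1}<e^{y(t)}\leq2^{-k}$. Keep only the terms with $j\geq k$, and use $\log(1+x)\geq x/2$ on $[0,1]$. Lemma~\ref{lem:scales} then gives
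\[
\frac9t\geq\frac{2^k}{64e^{14}}\sum_{j\in J,\ j\geq k}P_j\geq\frac{2^{k/2}P}{1280\,e^{14}}\geq\frac{Pe^{-y(t)/2}}{3\cdot10^9}=\frac{Pt_0}{3\cdot10^9\,t}.
\]
Hence $P\leq5.4\cdot10^{12}$. This proves Theorem~\ref{thm:main} and Corollary~\ref{cor:radii}, with $c=10^{-13}$. \qed

\section{Applications to random sets}
\label{sec:random}

Let $A_1,A_2,\ldots$ be random nonempty compact subsets of $\RL^n$, and put $L_M=(A_1+\cdots+A_M)/M$. Write $\|A\|=\max_{x\in A}\|x\|$. For i.i.d.\ convex sets with $\E\|A_1\|<\infty$, it is shown in \cite{BMW} that $\E|L_M|^{1/n}$ is nondecreasing in $M$. Without convexity this fails even for deterministic sets \cite{FMMZ16}. Theorem~\ref{thm:main} gives a substitute that needs neither convexity nor independence, and allows any pattern of observations.

\begin{cor}
Suppose that the sequence $(A_i)$ is stationary. If $s\subset[k]$ is nonempty and $M\geq2k$, then
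\[
\E|L_M|^{1/n}\geq\frac c2\ \E\bigg|\frac1{\#s}\sum_{i\in s}A_i\bigg|^{1/n}.
\]
\end{cor}

\begin{proof}
Giving weight $1/\#s$ to each translate $s+j$, for $0\leq j\leq M-k$, defines a fractional packing of $[M]$. There are at least $M/2$ translates. Apply \eqref{eq:main} and take expectations.
\end{proof}

For i.i.d.\ sets, and with geometric means in place of expectations, the lemmas of Section~\ref{sec:gain} determine the largest possible failure of monotonicity. Put $c_*=(e\log2)/2$.

\begin{thm}\label{thm:iid}
Suppose that the $A_i$ are i.i.d.\ with $\E\|A_1\|<\infty$. Then for $1\leq k\leq M$,
\begin{equation}\label{eq:iid}
\E\log|L_M|^{1/n}\geq\E\log|L_k|^{1/n}+\log c_* .
\end{equation}
Also, \eqref{eq:main} holds with $c=c_*$ when all the $K_i$ are the same compact set. In both statements, $c_*$ is the best constant valid in all dimensions and for all numbers of summands.
\end{thm}

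\begin{proof}
Write $A_s=\sum_{i\in s}A_i$ and $v(s)=|A_s|^{1/n}$. The moment assumption ensures that the positive part of each $\log v(s)$ is integrable. We may assume that $\E\log v([k])>-\infty$.

Let $M=qk+l$ with $0\leq l<k$, and put $\theta=l/k$. Let $s_1,\ldots,s_{q+1}$ be consecutive blocks of $k$ indices, and $S=s_1\cup\cdots\cup s_q$. Condition on the sets, and let $X$ be uniform on $A_S$. If $l\geq1$, then Lemma~\ref{lem:plu} and \eqref{eq:gainBM} give
\[
\Avg_{L\subset s_{q+1},\,\#L=l}\log\frac{v(S\cup L)}{v(S)}\geq\theta\,g(A_{s_{q+1}}|X)\geq\theta\log\Big(1+\frac{v(s_{q+1})}{v(S)}\Big).
\]
Taking expectations, we get
\[
\E\log v([M])\geq(1-\theta)\,\E\log v(S)+\theta\,\E\log\big(v(S)+v(s_{q+1})\big),
\]
which is trivially true for $l=0$ as well. By the Brunn-Minkowski inequality, $v(S)\geq v(s_1)+\cdots+v(s_q)$. The arithmetic-geometric mean inequality now gives
\[
\E\log|L_M|^{1/n}-\E\log|L_k|^{1/n}\geq\log\frac{q^{1-\theta}(q+1)^\theta}{q+\theta}.
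\]
The fraction is nondecreasing in $q$, so it is at least $2^\theta/(1+\theta)$. The latter has minimum $c_*$, attained at $1+\theta=1/\log2$. This proves \eqref{eq:iid}.

For copies of a deterministic compact set, \eqref{eq:iid} reads $c_*v(s)\leq(\#s/M)\,v([M])$. Since $\sum_s\beta_s\,\#s\leq M$, we obtain \eqref{eq:main} with $c=c_*$.

For sharpness, we use the construction of \cite{FMMZ16}. Let $n=km$, and let $A$ be the union of the unit cubes of $k$ complementary coordinate subspaces of dimension $m$. The $k$-fold sum of $A$ has volume 1. For $0\leq l<k$, the $(k+l)$-fold sum is a union of at most $k^{k+l}$ boxes, each of volume at most $2^{lm}$. So, with $M=k+l$ and $\theta=l/k$,
\[
\limsup_{m\to\infty}\frac{|L_M|^{1/n}}{|L_k|^{1/n}}\leq\frac{2^\theta}{1+\theta}.
\]
The right side can be made arbitrarily close to $c_*$. The same example applies to \eqref{eq:main}, with equal weights on the $k$-element subsets of $[M]$.
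\end{proof}

\section{Remarks on the sharpness of Theorem~\ref{thm:main}}
\label{sec:sharp}

Equal sets are not the worst case.

\begin{prop}
Any constant $c$ for which Theorem~\ref{thm:main} holds satisfies $c\leq2^{4/3}/3<0.84$.
\end{prop}

\begin{proof}
Let $n=3m+2$ and $\varepsilon>0$. Split the first $3m$ coordinates into three blocks of size $m$, indexed modulo 3. Let $C_i$ be the box with sides $[0,1]$ in block $i$, sides $[0,\varepsilon]$ in block $i+1$, and side $[0,1]$ in coordinate $n-1$. Let $D_i$ be the box with sides $[0,1]$ in block $i+1$ and in coordinate $n$. All other sides are $\{0\}$.

Put $K_i=C_i\cup D_i$. Then $|K_i+K_{i+1}|\geq|C_i+D_{i+1}|=\varepsilon^m$. The set $K_1+K_2+K_3$ is a union of eight boxes. Two of them, $\sum_iC_i$ and $\sum_iD_i$, have volume zero. The other six are $C_i+D_{i+1}+C_{i+2}$ and $C_i+D_{i+1}+D_{i+2}$, with volumes $2(2\varepsilon(1+\varepsilon))^m$ and $2(2\varepsilon)^m$ respectively. With weight $\frac12$ on each pair, \eqref{eq:main} gives
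\[
\tfrac32\,c\leq12^{1/n}\big(2(1+\varepsilon)\big)^{m/n}.
\]
Let $m\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{remark}
A fractional Ehrhard inequality for the standard Gaussian measure $\gamma$ is proved in \cite{BMW} for convex sets, and conjectured there for Borel sets. It would imply that $\gamma(\frac13(K+K+K))\geq\gamma(\frac12(K+K))$. No constant factor can rescue this inequality, even on the line. For $K=\{-a,a\}+[-1,1]$, the right side is at least $\gamma([-1,1])$, while the left side tends to 0 as $a\to\infty$.
\end{remark}

We do not know the best constant in Theorem~\ref{thm:main}. Nor do we know whether the constant can be taken close to 1, uniformly in the dimension, when every $v(s)$ with $\beta_s>0$ is a small fraction of $v([M])$. Our argument loses a constant factor in every dimension, so it does not decide the exact inequality \eqref{eq:conj} for $2\leq n\leq6$.

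\end{document}
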